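# How Many Layers Does Loss Minimization Need to Yield Calibration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Błasiok, Gopalan, Hu and Nakkiran showed that a miscalibrated predictor can be improved by a simple post-processing. A wide network can implement this with one more layer, so one of the loss-optimal networks of depths $1,\dots,L$ has smooth calibration error $O(1/\sqrt L)$. We determine how far this guarantee can be improved for fully connected ReLU networks with unrestricted weights. At a fixed width it cannot be improved: for every width $W\ge30$, we construct a distribution on which all near-optimal networks of all depths up to $L$ have error $\Omega(1/\sqrt L)$. If the width is drawn at random from a sufficiently large range, the guarantee improves to $O(1/L)$ on every distribution. A second construction, in the plane, shows that this rate is also optimal. The results cover both the squared loss and the cross-entropy loss.

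## 1 Introduction

A predictor of a binary label is calibrated if, among the inputs on which it predicts $v$, the label has mean $v$. Training usually minimizes a proper loss and does not impose calibration. Over a restricted family of predictors, the minimizer can be badly miscalibrated.

**Calibration from Depth.** Błasiok et al. (2023) proved that smooth calibration error $\varepsilon$ allows a Lipschitz post-processing to lower the loss by $\Omega(\varepsilon^2)$. They deduced two guarantees for families in which post-processing is cheap, taking bounded-width networks graded by depth as an example. Iterative risk minimization, which adds layers until the loss stops improving, reaches error $\varepsilon$ in $O(1/\varepsilon^2)$ steps. Structural risk minimization with penalty $\gamma$ per layer has error $O(\sqrt\gamma)$.

They also showed that their inequality is tight for a single predictor. This does not show that either algorithmic guarantee is tight. The networks returned by these algorithms are globally optimal, and a wide network might be expected to spare a few neurons to repair its own calibration. For the related question of multicalibration, Błasiok et al. (2024) proved tightness for juntas and left it open for neural networks. We ask: **How deep must a loss-optimal ReLU network be before calibration is guaranteed?**

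### 1.1 Our Contributions

The answer depends on how the width is chosen. The table gives the worst-case calibration error with at most $L$ hidden layers.

| Width | Upper bound | Lower bound |
|---|---|---|
| Fixed, $W\ge30$ | $O(1/\sqrt L+1/W)$, by the argument of Błasiok et al. (2023) | $\Omega(1/\sqrt L)$, Theorem 1 |
| Random in $[2^K,2^{2K})$, with $K\gtrsim L\log(2L)$ | $O(1/L)$, Theorem 2 | $\Omega(1/L)$, Theorem 3 |

The upper bounds hold on average over the architectures. Each lower bound holds for all of them simultaneously, on one distribution.

**Implications.** Both guarantees of Błasiok et al. (2023) have the optimal exponent for ordinary ReLU networks, however wide. No better rule for selecting the depth can improve them. However, a distribution cannot be this hard for most widths in a large range. Varying the width reduces the required depth from $\Theta(1/\varepsilon^2)$ to $\Theta(1/\varepsilon)$.

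**Organization.** Section 2 states the results, and Sections 3–5 prove them. Appendix A discusses related work. Appendix B proves two lemmas used in Section 3.

## 2 Overview

Let $\mathcal N(d,W)$ be the class of functions computed by fully connected networks with $d\ge1$ hidden layers of $W$ neurons, activation $[t]_+=\max(t,0)$, and an affine output. Weights and biases are arbitrary reals. These classes increase with $W$. They also increase with $d$ when $W\ge2$, since two neurons carry a scalar through a layer.

We use proper losses in the dual form of Błasiok et al. (2023). A network $g$ has prediction $f=\psi'\circ g$ and risk
$$R(g)=\mathbb E_{(x,y)\sim\mathcal D}[\psi(g(x))-yg(x)].$$
As in that paper, $\psi$ is convex and $\psi':\mathbb R\to[0,1]$ is $\lambda$-Lipschitz. We also assume that the loss is nonnegative and that $\psi$ is strongly convex on some open interval $I$. Cross-entropy has $\psi(t)=\ln(1+e^t)$. The squared loss has $\psi(t)=(t+1)^2/4$ on $[-1,1]$, extended linearly. Constants $c,C>0$ depend only on $\psi$ and may change between occurrences.

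Write $\mathrm{OPT}(d,W)=\inf_{g\in\mathcal N(d,W)}R(g)\in[0,\psi(0)]$. A network $g\in\mathcal N(d,W)$ is *$\xi$-optimal* if $R(g)\le\mathrm{OPT}(d,W)+\xi$.

**Definition (Smooth calibration error; Kakade and Foster, 2008).**
$$\mathsf{smCE}(f)=\sup_\eta\mathbb E[(y-f(x))\,\eta(f(x))],$$
where $\eta:[0,1]\to[-1,1]$ ranges over $1$-Lipschitz functions.

Let $\mathrm{err}(d,W;\xi)$ be the supremum of $\mathsf{smCE}(\psi'\circ g)$ over $\xi$-optimal $g\in\mathcal N(d,W)$.

**Fixed width.** The argument of Błasiok et al. (2023), recalled in Section 4, bounds the average of $\mathrm{err}(d,W;\xi)$ over $d\le L$ by $O(1/\sqrt L+1/W+\sqrt\xi)$. Our main result matches this whenever $W\ge\sqrt L$.

**Theorem 1.** *For every $W\ge30$ and $L\ge1$, there is a finitely supported distribution on $\mathbb R^W\times\{0,1\}$ such that, for every $d\le L$, every $(c/L)$-optimal $g\in\mathcal N(d,W)$ satisfies*
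$$\mathsf{smCE}(\psi'\circ g)\ge c/\sqrt L.$$

This also settles the rate for structural risk minimization. Suppose $(g,d)$ minimizes $R(g)+\gamma d$ to within $c\gamma$, where $0<\gamma\le1$. Then $d\le\psi(0)/\gamma+2$, and $g$ is $c\gamma$-optimal at its own depth. Theorem 1 with $L=\lceil\psi(0)/\gamma\rceil+2$ gives error $\Omega(\sqrt\gamma)$.

**Random width.** Given $L\ge1$ and an integer $K\ge4$, draw $d$ uniformly from $[L]$. Independently, draw $r$ uniformly from $\{K,\dots,2K-1\}$, and then $W$ uniformly from the integers in $[2^r,2^{r+1})$.

**Theorem 2.** *For every distribution, in any input dimension, and every $\xi>0$,*
$$\mathbb E_{d,W}\,\mathrm{err}(d,W;\xi)\le C\Big(\frac1L+\frac{\log K}K+\sqrt\xi\Big).$$

This is $O(1/L)$ when $K\ge L\log(2L)$ and $\xi\le1/L^2$.

**Theorem 3.** *For every $L\ge1$ and integer $K\ge CL\log(2L)$, there is a finitely supported distribution on $\mathbb R^2\times\{0,1\}$ such that, for every $d\le L$ and $2^K\le W\le2^{2K}$, every $(c/L)$-optimal $g\in\mathcal N(d,W)$ satisfies*
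$$\mathsf{smCE}(\psi'\circ g)\ge c/L.$$

Both lower bounds compare $g$ only with a reference network whose values on the support lie in $I$. They therefore hold for any subclass containing that network. In particular, they cover the ordinary squared loss over networks whose predictions lie in $[0,1]$ on the domain.

**Standard facts.** Let $B(t,s)=\psi(t)-\psi(s)-\psi'(s)(t-s)$. We use the identity
$$R(g')-R(g)=\mathbb E\,B(g',g)-\mathbb E[(y-f)(g'-g)]\tag{1}$$
and the usual inequalities for smooth convex functions,
$$\frac{(\psi'(t)-\psi'(s))^2}{2\lambda}\le B(t,s)\le\frac\lambda2(t-s)^2.\tag{2}$$
For $s,t\in I$, strong convexity also gives $B(t,s)\le C(\psi'(t)-\psi'(s))^2$. For fixed $s\in I$, we have $B(t,s)\to\infty$ as $|t|\to\infty$.

Throughout, fix $t_*<t_{-1}<t_0<t_1$ in $I$ with $t_{\pm1}=t_0\pm\tau$, and put $v_j=\psi'(t_j)$.

## 3 The Lower Bound at a Fixed Width

We design a problem in which each additional layer can gain $\Theta(1/L)$ in loss, provided that all of its parameters are devoted to this. A separate part of the distribution causes calibration error of order $\beta=c/\sqrt L$. Repairing it gains only $O(\beta^2)$, so an optimal network leaves it alone.

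The difficulty is to show that no network can do both. A size lower bound that loses even one neuron is too weak for this. We count parameters exactly, using transcendence degree.

### 3.1 The Reference Networks

Put $M=L+10$. Let $\mathcal S$ consist of the sets $S\subseteq[W]$ such that both $S$ and its complement meet every residue class modulo $3$. Since $W\ge30$, we have $|\mathcal S|\ge0.99\cdot2^W$. Put $s_j=-1$ if $j\equiv2\pmod3$, and $s_j=1$ otherwise.

We will choose affine functions $k_1,\dots,k_W$ on $\mathbb R^W$. For each $r\in[M]$, we will also choose affine functions $h_{r,1},\dots,h_{r,W}$ with independent linear parts. Define $\Pi_r:\mathbb R^W\to\mathbb R^W$ by $h_{r,i}(\Pi_rx)=[h_{r,i}(x)]_+$ for all $i$. This map takes one hidden layer, so
$$G_d=\Big(\sum_js_j[k_j]_+\Big)\circ\Pi_{d-1}\circ\dots\circ\Pi_1\in\mathcal N(d,W).$$

Let $\varphi=k_1-k_2$. For each $r$ there is a unique expansion $\varphi=z_{r,0}+\sum_{i=1}^Wz_{r,i}$ in which $z_{r,0}$ is constant and $z_{r,i}$ is a multiple of $h_{r,i}$. Define
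$$H_{0,S}=\sum_{j\in S}s_jk_j,\qquad H_{r,S}=z_{r,0}+\sum_{i\in S}z_{r,i}\quad(r\ge1).$$

**Lemma 4.** *The functions can be chosen so that the following hold for all $d\le L$.*

1. *The $k_j$ are linearly independent, and so are $z_{r,0},\dots,z_{r,W}$ for each $r$.*
2. *One coefficient of $k_1$ is $1$. The other $W^2+W-1$ coefficients of the $k_j$, together with the $W^2$ coefficients of $z_{r,0},\dots,z_{r,W-1}$ for every $r$, are algebraically independent over $\mathbb Q$.*
3. *There is a rational point $x_*$, independent of $d$, with $G_d(x_*)=0$.*
4. *For $0\le r\le M$ and $S\in\mathcal S$, there is an open set $O_{r,S}$ meeting $\{H_{r,S}=0\}$ on which $G_d=H_{r,S}$ if $d>r$, and $G_d=0$ if $d\le r$.*

The proof is in Appendix B. Let $\mathbb F$ be the field generated by the coefficients of the $k_j$.

### 3.2 The Distribution

Call the last coordinate direction *vertical*. By algebraic independence, every $H_{r,S}$ with $S\in\mathcal S$ has nonzero vertical slope. We can therefore choose $100W^3$ points $(u,\zeta)\in O_{r,S}\cap\{H_{r,S}=0\}$ with $u\in\mathbb Q^{W-1}$, such that any $W$ of the $u$'s are affinely independent. Call these points *sites*, and call $\zeta$ the *height* of a site. The sites with a given $r$ form *block $r$*.

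Choose one further site, the *probe*, in the same way for some $H_{0,S}$. It belongs to no block. Take all sites and $x_*$ to lie on distinct vertical lines.

Let $\delta,\beta>0$ be small. If $P$ is a site for the function $H$, let $P[t]$ be the point on its vertical line where $H=\delta(t-t_*)$. The distribution $\mathcal D_\delta$ has four parts, each of mass $1/4$.

- **Anchor.** The point $x_*$, with label mean $\psi'(t_*)$.
- **Probe.** The points $P[t_{-1}],P[t_0],P[t_1]$ of the probe $P$, with conditional masses $\frac14,\frac12,\frac14$ and label means $v_{-1}-\beta$, $v_0+\beta$, $v_1-\beta$.
- **Block 0.** A uniform site $P$ of block $0$, and then a uniform point $P[a_i]$, $i\in\{0,1\}$, with label mean $\psi'(a_i)$.
- **Other blocks.** The same, for a uniformly chosen block $r\in[M]$.

Here $a_0<t_*<a_1$ are fixed in $I$ so that $\psi'(a_0)+\psi'(a_1)=2\psi'(t_*)$. We take $\beta$ small enough that all label means lie in $\psi'(I)$.

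The masses and label means do not depend on $\delta$. Thus risk and calibration error are fixed continuous functions of a network's finite vector of values on the support.

The best constant on a two-point site is $t_*$. Its excess over the Bayes risk there is $\Delta=\frac12(B(t_*,a_0)+B(t_*,a_1))>0$. Put $U=\Delta/(4M)$.

The reference network is $g_d^{\rm ref}=t_*+G_d/\delta$. For small $\delta$, it takes the value $t$ at $P[t]$ on the probe and on blocks $r<d$. It equals $t_*$ on the rest of the support. Hence
$$R(g_d^{\rm ref})-R_{\rm Bayes}\le U(M-d+1)+C\beta^2.\tag{3}$$

### 3.3 Counting Parameters

Consider $\delta_n\to0$ and networks $g_n\in\mathcal N(d,W)$ whose value vectors on $\mathcal D_{\delta_n}$ converge to a vector $g_\infty$. A site is *split* if $g_\infty$ is not constant on its points.

**Lemma 5.** *The heights of the split sites have transcendence degree at most $D=dW^2+W-1$ over $\mathbb Q$. Suppose that equality holds, that the probe $P$ is split, and that $g_\infty(x_*)$ is smaller than all three probe values. Then*
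$$g_\infty(P[t_{-1}])-2g_\infty(P[t_0])+g_\infty(P[t_1])\ge0.\tag{4}$$

*Proof.* Treat the network parameters $\theta$ as indeterminates. Write $w_{jk}$ for the weight from unit $k$ into hidden neuron $j$, $b_j$ for the bias of that neuron, and $o_1,\dots,o_W$ for the output weights. Put $b_k=1$ for input units. Let $\mathbb K\subseteq\mathbb Q(\theta)$ be generated by the $dW^2$ ratios $w_{jk}b_k/b_j$ and the $W-1$ last-layer ratios $o_jb_j/(o_1b_1)$. It has transcendence degree at most $D$.

Fix an activation pattern. By induction on the layers, the pre-activation of neuron $j$, divided by $b_j$, is an affine function of the input with coefficients in $\mathbb K$. The same holds for the output after subtracting its bias and dividing by $o_1b_1$. Fix also a pattern at $x_*$. On the vertical line over a rational $u$, the following heights are then elements of $\mathbb K$:

- (A) the height at which the affine formula for the output equals $g(x_*)$;
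- (B) the height at which the affine formula for a pre-activation vanishes.

Each is a ratio of polynomials in $\theta$ whose denominator is the relevant vertical slope. It can be evaluated whenever that slope is nonzero, even if some biases vanish. There are finitely many such functions for each site.

Let $\theta_n$ be the parameters of $g_n$, and consider a split site of height $\zeta$. Between two of its points, $g_n$ passes between values with distinct finite limits. Restrict to a subinterval on which it does so while staying between those values. This subinterval has length $O(\delta_n)$. It therefore contains a piece with constant activation pattern on which $g_n$ is bounded and has absolute slope $\Omega(1/\delta_n)$. Since $g_n(x_*)$ is bounded, the corresponding height (A) tends to $\zeta$.

After passing to a subsequence, every split height is thus $\lim_nF(\theta_n)$ for a fixed $F\in\mathbb K$. Any $D+1$ elements of $\mathbb K$ satisfy a nonzero polynomial relation over $\mathbb Q$, and that relation passes to their limits. This proves the first claim.

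For the second claim, choose $F_1,\dots,F_D\in\mathbb K$ with algebraically independent limits $\zeta_1,\dots,\zeta_D$. Let $F$ be the function of type (A) chosen for the probe, and let $J_n$ be the segment spanned by the probe's points.

Suppose that, for infinitely many $n$, the restriction of $g_n$ to $J_n$ has a breakpoint at a height other than $F(\theta_n)$. At a breakpoint, some pre-activation vanishes and is positive on one side. Along a subsequence, the height is therefore $F'(\theta_n)$ for a fixed $F'$ of type (B). The element $F-F'\in\mathbb K$ is nonzero, and its values tend to $0$.

Take a nonzero rational polynomial $Q$ with $Q(F_1,\dots,F_D,F-F')=0$. Since $F-F'\ne0$, we may assume that $Q$ is not divisible by its last variable. Taking limits gives $Q(\zeta_1,\dots,\zeta_D,0)=0$, which contradicts algebraic independence.

So for large $n$, either $g_n$ is affine on $J_n$, or its only breakpoint there is at height $F(\theta_n)$. In the latter case, $g_n$ agrees on one side of the breakpoint with the piece defining $F$. Its value at the breakpoint is then $g_n(x_*)$, which is below both endpoint values. In either case $g_n$ is convex on $J_n$. The probe's points are equally spaced, so (4) follows. ∎

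The next lemma says that a block uses up $W^2$ parameters, and that fitting only part of a block is strictly less efficient. Its proof is in Appendix B.

**Lemma 6.** *Let $T$ contain a fraction $q$ of the sites of block $r$. Let $\rho$ be the transcendence degree of their heights over $\mathbb F$.*

1. *If $r=0$ and $q\ge0.6$, the field generated over $\mathbb Q$ by these heights contains $\mathbb F$.*
2. *If $r\ge1$ and $q\ge0.6$, then $\rho=W^2$.*
3. *If $r\ge1$ and $q<0.6$, then $q\le0.9\rho/W^2$.*

### 3.4 Proof of Theorem 1

Set $\beta=c_1/\sqrt M$ and $\xi=c_2\beta^2$, for sufficiently small constants $c_1,c_2$. We show that, for all small enough $\delta$ and all $d\le L$, every $g\in\mathcal N(d,W)$ with $R(g)\le R(g_d^{\rm ref})+\xi$ has calibration error at least $\beta(v_1-v_{-1})/32$. This implies the theorem.

Otherwise there are counterexamples $g_n$ of a common depth $d$, with $\delta_n\to0$. Their risks are bounded, so their values on the support are bounded. Pass to a subsequence with limit $g_\infty$. Let $q_r$ and $\rho_r$ be the quantities of Lemma 6 for the split sites of block $r$.

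**All parameters are used.** Each unsplit site in a block has excess risk at least $\Delta$. Comparison with (3) gives
$$M(1-q_0)+(d-1)-\sum_{r\ge1}q_r\le\frac{C\beta^2+\xi}U<0.1.\tag{5}$$

The heights in block $r\ge1$ are rational functions over $\mathbb F$ of that block's $W^2$ parameters. These parameter sets are jointly algebraically independent over $\mathbb F$. The split heights of blocks $1,\dots,M$ therefore have transcendence degree $\sum_{r\ge1}\rho_r$ over $\mathbb F$, and at least this much over $\mathbb Q$. Lemmas 5 and 6 give
$$\sum_{r\ge1}q_r\le D/W^2\le d+1.$$
If $q_0<0.6$, the left side of (5) exceeds $0.4M-2\ge2$. Hence $q_0\ge0.6$, and the split heights generate a field containing $\mathbb F$. Subtracting the transcendence degree of $\mathbb F$ from $D$ yields
$$\sum_{r\ge1}\rho_r\le(d-1)W^2.$$

Call a block $r\ge1$ *selected* if $q_r\ge0.6$, and let $j$ be the number of selected blocks. By Lemma 6, $j\le d-1$ and $\sum_{r\ge1}q_r\le j+0.9(d-1-j)$. Inequality (5) forces $j=d-1$. Consequently equality holds in Lemma 5, and the $M-d+1$ unselected blocks have $\rho_r=q_r=0$.

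**The probe is not repaired.** The unselected blocks already contribute excess risk at least $U(M-d+1)$. By (3), the anchor and probe together contribute at most $C\beta^2+\xi$. By (2), the limiting predictions at these four points are within $O(\beta)$ of $\psi'(t_*)<v_{-1}<v_0<v_1$, respectively. For small $c_1$, the remaining hypotheses of Lemma 5 hold, and we obtain (4).

Define a value vector $g^\circ$ that equals $t$ at $P[t]$ on the probe, on block $0$ and on the selected blocks, and equals $t_*$ elsewhere. Then $R(g^\circ)=R(g_d^{\rm ref})$. Put $f^\circ=\psi'\circ g^\circ$ and $f_\infty=\psi'\circ g_\infty$.

Only the probe contributes to $\mathbb E[(y-f^\circ)(g_\infty-g^\circ)]$. Indeed, on each site of an unselected block the residual has mean zero and $g_\infty-g^\circ$ is constant. On the remaining points $f^\circ$ is the true label mean. The probe contributes $-\beta/16$ times the left side of (4), which is at most zero. Thus (1) and (2) give
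$$\mathbb E(f_\infty-f^\circ)^2\le2\lambda\xi.$$

The test function $\eta(v)=-|v-v_0|$ shows that $\mathsf{smCE}(f^\circ)\ge\beta(v_1-v_{-1})/16$. For every admissible $\eta$, the map $v\mapsto(y-v)\eta(v)$ is $2$-Lipschitz. Hence, for small $c_2$,
$$\mathsf{smCE}(f_\infty)\ge\frac{\beta(v_1-v_{-1})}{16}-2\sqrt{2\lambda\xi}>\frac{\beta(v_1-v_{-1})}{32}.$$
This contradicts the choice of the $g_n$. ∎

## 4 A Quadratic Improvement at a Random Width

We compare a near-optimal network with one that is shallower and much narrower. At most widths, the residual of the larger network is nearly orthogonal to post-processings of the smaller one. The remaining calibration error is a product of two factors, each of order $1/\sqrt L$.

We need two observations. First, for bounded $\phi$, optimizing over $s$ in (1) and (2) gives
$$|\mathbb E[(y-f)\phi]|\le\|\phi\|_2\sqrt{2\lambda\big(R(g)-\inf_{s\in\mathbb R}R(g+s\phi)\big)}.\tag{6}$$

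Second, for every admissible $\eta$ and $V\ge1$, there is a function $\chi:\mathbb R\to[-1,1]$ in $\mathcal N(1,V)$ with
$$\|\chi-\eta\circ\psi'\|_\infty\le1/V.\tag{7}$$
To construct it, choose one preimage of each value $i/(V+1)$, $i\in[V]$, that $\psi'$ attains. Interpolate $\eta\circ\psi'$ at these knots and extend by constants. If there are no knots, use any value of $\eta\circ\psi'$. On each resulting interval, $\psi'$ varies by at most $1/(V+1)$, which proves (7).

With $V=W-2$, we have $g+s\chi(g)\in\mathcal N(d+1,W)$. Applying (6) and telescoping over $d$ recovers the fixed-width upper bound quoted in Section 2. The next lemma removes the square root from the loss gap between depths.

**Lemma 7.** *Let $d\ge2$ and $2\le V\le W$. Put*
$$a=\mathrm{OPT}(d,W)-\mathrm{OPT}(d,W+V)+\xi,$$
$$b=\mathrm{OPT}(d-1,V)-\mathrm{OPT}(d+1,2W)+\xi.$$
*Then $\mathrm{err}(d,W;\xi)\le C(\sqrt a+b+1/V)$.*

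*Proof.* Let $g\in\mathcal N(d,W)$ and $g^-\in\mathcal N(d-1,V)$ be $\xi$-optimal, with predictions $f$ and $f^-$. Their midpoint $m$ lies in $\mathcal N(d,W+V)$. By monotonicity of $\mathrm{OPT}$ and (2),
$$2b\ge R(g)+R(g^-)-2R(m)=\mathbb E[B(g,m)+B(g^-,m)]\ge\frac{\|f-f^-\|_2^2}{4\lambda}.$$

Fix $\eta$ and take $\chi$ from (7). Since $g+s\chi(g^-)\in\mathcal N(d,W+V)$ for all $s$, inequality (6) gives
$$|\mathbb E[(y-f)\chi(g^-)]|\le\sqrt{2\lambda a}.$$

Let $\phi=\chi(g)-\chi(g^-)$. Then $\|\phi\|_2\le\sqrt{8\lambda b}+2/V$. Moreover, $g+s\phi\in\mathcal N(d+1,2W)$: the first $d$ layers compute $g$ and $\chi(g^-)$ in parallel, and the last uses $V$ neurons for $\chi(g)$ and two to carry $g-s\chi(g^-)$. By (6),
$$|\mathbb E[(y-f)\phi]|\le\sqrt{2\lambda b}\,\big(\sqrt{8\lambda b}+2/V\big).$$
Add the last two bounds, and replace $\chi(g)$ by $\eta(f)$ at cost $1/V$. ∎

*Proof of Theorem 2.* Depth $d=1$ contributes at most $1/L$. For $d\ge2$, apply Lemma 7 with $V=2^{r-q}$, where $q=\lceil\log_2K\rceil$. Then $V\ge2$ and $1/V=O(1/K)$.

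For fixed $d$ and $r$, telescoping over $W\in[2^r,2^{r+1})$ gives
$$\mathbb E_W[a-\xi]\le2^{-q}\big(\mathrm{OPT}(d,2^r)-\mathrm{OPT}(d,2^{r+2})\big).$$
The average of this over $r$ is at most $2\psi(0)/K^2$. By Jensen's inequality, $\sqrt a$ contributes $O(1/K+\sqrt\xi)$.

Next, $b-\xi\le\mathrm{OPT}(d-1,2^{r-q})-\mathrm{OPT}(d+1,2^{r+2})$. Add and subtract $\mathrm{OPT}(d+1,2^{r-q})$, and telescope one difference in $d$ and the other in $r$. The contribution of $b$ is at most $\psi(0)\big(2/L+(q+2)/K\big)+\xi$. Since calibration error is at most $1$, we may assume $\xi\le1$, and the theorem follows. ∎

## 5 A Lower Bound for All Widths in a Range

We mix copies of one small pattern at many frequencies. A given architecture fits the low frequencies exactly and gains almost nothing on the high ones. In between, it can fit only the additive part of the pattern. That fit is overconfident: some of its predictions exceed every true label mean.

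### 5.1 The Distribution

Put $N=2LK$. Choose algebraically independent numbers $\alpha_i,\alpha_i'\in[4^i,4^i+1]$ for $i\in[N]$. Let $A_n$ be the set of subset sums of $\alpha_1,\dots,\alpha_n$, and define $A_n'$ likewise.

The *grid of order $n$* has a site for each $(a,a')\in A_n\times A_n'$. The site consists of the sixteen points $(a+\delta i,a'+\delta j)$ with $i,j\in[4]$, where $\delta\le1/8$. For $s\le n$, each coordinate projection of this grid is a union of $2^{n-s}$ translates of the order-$s$ projection, lying in disjoint intervals.

No line that is not parallel to an axis contains three points of $A_n\times A_n'$. Three such points would satisfy
$$(a_2-a_1)(a_3'-a_1')=(a_3-a_1)(a_2'-a_1')$$
with all factors nonzero. By algebraic independence, $a_2-a_1$ and $a_3-a_1$ would be proportional as linear forms in the $\alpha_i$. Three distinct vertices of $\{0,1\}^n$ would then be collinear, which is impossible. We can therefore fix $\delta$ so small that the following holds in each grid.

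**(∗)** If a line meets the bounding squares of more than two sites, those sites lie in a single row or a single column.

Translate the grids of orders $1,\dots,N$ so that each lies strictly below the next in both coordinates. Give each grid mass $1/N$, spread uniformly.

Let $\sigma=(1,-1,-1,1)$. At point $(i,j)$ of every site, define
$$g^{\rm add}=t_0+\frac\tau2(\sigma_i+\sigma_j),\qquad\mathbb E[y\mid x]=\psi'(g^{\rm add})-\beta\sigma_i\sigma_j.$$
In this section $\beta>0$ is a constant, small enough that $v_{-1}-\beta\in\psi'(I)$ and $v_0+\beta\le v_1-\beta$. The largest label mean is $p=v_1-\beta$. Let $\bar t\in I$ satisfy $\psi'(\bar t)=\mathbb Ey$.

Fix $d$ and $W$ as in Theorem 3, and put $w=\log_2W$. Let $k$ be the largest even integer with $32N2^k\le W$. Our assumption on $K$ makes $k$ positive. Define
$$n_1=(d-\tfrac12)k,\qquad n_2=dk,\qquad m_1=(d-1)(w+1)+\tfrac w2,\qquad m_2=d(w+1).$$

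### 5.2 What a Network Can and Cannot Fit

**Lemma 8.** *Some $g^{\rm ref}\in\mathcal N(d,W)$ is Bayes optimal on the grids with $n\le n_1$, equals $g^{\rm add}$ on those with $n_1<n\le n_2$, and equals $\bar t$ on those with $n>n_2$.*

*Proof.* A univariate continuous piecewise linear function with $m$ knots and constant tails takes $m$ neurons. For each $n\le n_2$, we build a subnetwork of width $32\cdot2^k$. It outputs the target minus $\bar t$ on grid $n$, and zero on the other grids. Adding $\bar t$ to the sum of these subnetworks gives $g^{\rm ref}$.

Each of the first $d-1$ layers lowers the order by $k$, or to zero if the order is less than $k$. In each coordinate, it translates at most $2^k$ copies of the smaller projection onto the standard copy. It sends everything outside a slightly larger enclosing interval to $-1$. This takes at most $2(2^{k+1}+2)$ neurons and preserves $(i,j)$.

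The remaining grid has order $\max(n-(d-1)k,0)$. The image of each other grid lies strictly below it in both coordinates, or strictly above it in both. This also holds when $d=1$.

If $n\le n_1$, at most $16\cdot2^k$ points remain. Project them injectively by a linear form with positive coefficients. Interpolate the required values, with zero tails, using at most $16\cdot2^k+2$ neurons.

If $n_1<n\le n_2$, each coordinate takes at most $4\cdot2^k$ values, and $g^{\rm add}-\bar t$ is a sum of two univariate functions. Interpolate each with zero tails, using at most $2(4\cdot2^k+2)$ neurons in total. ∎

Call a site *balanced* for $g$ if $\sum_{i,j}\sigma_i\sigma_jg(x_{ij})=0$, where $x_{ij}$ are its points.

**Lemma 9.** *Let $g\in\mathcal N(d,W)$. If $n>m_1$, at most a fraction $20\cdot2^{-(n-m_1)/2}$ of the sites of grid $n$ are unbalanced. If $n>m_2$, then $g$ fails to be affine on at most a fraction $4\cdot2^{-(n-m_2)}$ of them.*

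*Proof.* Divide grid $n$ into its $4^{n-s}$ subgrids of order $s$, and call their bounding rectangles *windows*.

The set on which the first $e$ layers have a given activation pattern is convex. Every line is divided into at most $(W+1)^e$ intervals of constant pattern. Both facts follow by induction on $e$, since the next layer's pre-activations are affine wherever the earlier pattern is fixed.

If the pattern is not constant on a window, it therefore differs at the endpoints of some side. All sides lie on $4\cdot2^{n-s}$ lines, and the sides on a given line are disjoint. The fraction of such windows is thus at most
$$4\cdot2^{e(w+1)+s-n}.\tag{8}$$
Taking $e=d$ and $s=0$ proves the second claim.

For the first claim, take $e=d-1$ and consider a window with constant pattern. There, $g$ is a constant plus $W$ terms $o[h]_+$ with $h$ affine.

Say that a term *spoils* a site if its active set among the sixteen points is neither a union of rows nor a union of columns. On a site it does not spoil, the term is affine in $i$ for each fixed $j$, or affine in $j$ for each fixed $i$. It then contributes zero to the sum defining balance, because $\sum_i\sigma_i=\sum_ii\sigma_i=0$.

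Each term spoils at most four sites. Its zero line must meet the square of every site it spoils. By (∗), if there are more than two of these, they lie in one row or column, say a column. Their points lie on four vertical lines. The activation changes at most once on each line, and every spoiled site contains a change.

So at most $4W$ of the window's $4^s$ sites are unbalanced. Put $z=n-m_1$ and $s=\lfloor(w+z)/2\rfloor\le n$. Together with (8), this bounds the unbalanced fraction by $4\cdot2^{-z/2}+16\cdot2^{-z}$. ∎

### 5.3 Proof of Theorem 3

Put $\Gamma=L(\log_2N+8)$. Since $0\le w-k\le\log_2N+7$, we have
$$0\le m_1-n_1\le\Gamma,\qquad0\le m_2-n_2\le\Gamma,\qquad n_2-m_1\ge K/2-\Gamma,\qquad n_2\le N.$$
By increasing the constant in $K\ge CL\log(2L)$, we can make $\Gamma/K$ as small a constant as we wish.

Let $R(g)\le R(g^{\rm ref})+\xi$. We compare the conditional risks of $g$ and $g^{\rm ref}$ on each site.

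- If $n\le n_1$, the difference is nonnegative, because $g^{\rm ref}$ is Bayes optimal.
- If $m_1<n\le n_2$ and the site is balanced, the linear term in (1) vanishes. The difference is the mean of $B(g,g^{\rm add})$. Let $\mathcal G$ be the union of these sites.
- If $n>m_2$ and $g$ is affine on the site, the linear term again vanishes. This is because the label means average to $\psi'(\bar t)$ and are invariant under $(i,j)\mapsto(5-i,5-j)$. The difference is nonnegative.
- On every other site the difference is at least $-C$. By Lemma 9 and a geometric sum, these sites have total mass $O(\Gamma/N)$.

Lemma 9 also gives $\Pr[\mathcal G]\ge(K/2-\Gamma-O(1))/N\ge1/(8L)$. By (2),
$$\mathbb E\big[(f-\psi'(g^{\rm add}))^2\,\mathbf 1_{\mathcal G}\big]\le2\lambda\Big(\xi+\frac{C\Gamma}{KL}\Big).$$

On a quarter of $\mathcal G$ we have $\psi'(g^{\rm add})=v_1$. Take $\xi=c/L$, with $c$ and $\Gamma/K$ sufficiently small. Markov's inequality then gives $f\ge v_1-\beta/2=p+\beta/2$ on a set of mass at least $1/(64L)$.

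Finally, use the test function $\eta(v)=-[v-p]_+$. Since $\mathbb E[y\mid x]\le p$ everywhere,
$$\mathsf{smCE}(f)\ge\mathbb E\big[(f-y)[f-p]_+\big]\ge\mathbb E\,[f-p]_+^2\ge\frac{\beta^2}{256L}.\qquad∎$$

## 6 Conclusion

At a fixed width of at least $\max(30,1/\varepsilon)$, loss minimization needs $\Theta(1/\varepsilon^2)$ layers in the worst case to reach calibration error $\varepsilon$. The post-processing argument is sharp because a network can have a more valuable use for every one of its parameters. When the width is drawn from the ranges of Theorem 2, this obstruction is rare, and the answer becomes $\Theta(1/\varepsilon)$.

**Limitations.** The results concern near-global minimizers of population risk, and do not describe what gradient descent finds. The hard distributions contain very close points, and the reference networks have large weights. In Theorem 1 the separation $\delta$ comes from compactness, so we have no explicit bound on it. The $1/L$ rate uses widths exponential in $L\log L$. We do not know the optimal rate when the width may vary but must be polynomial in $L$.

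## A Additional Related Works

**Calibration from Optimization.** The closest earlier lower bound is that of Błasiok et al. (2024), which concerns juntas and auditors that see the input. Our lower bounds concern ReLU networks and tests that see only the prediction. Fujisawa and Futami (2025) prove smooth calibration guarantees for regularized empirical risk minimization, including kernel methods. Futami and Nitanda (2025) treat boosting and two-layer networks. We know of no earlier determination of the optimal rate as a function of depth.

**Parameter Counting.** Lower bounds by transcendence degree go back to the work of Motzkin and Belaga on polynomial evaluation; see Bürgisser et al. (1997). The count of ReLU parameters modulo rescaling is standard; see Grigsby et al. (2022). Lemma 5 applies this count to limits of networks with diverging weights, and uses its equality case to exclude a single useful breakpoint.

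**Depth Separation and Model Agreement.** The folding and piece counting in Section 5 follow Montúfar et al. (2014) and Telgarsky (2016). Safran (2026) places small copies of a hard function so that each hyperplane meets few of them, an idea similar to (∗). These works study expressive power, whereas a calibration lower bound must also control the errors that an optimal network makes. The midpoint comparison at the start of Lemma 7 is the anchoring argument that Eaton et al. (2026) use to bound disagreement between models.

## B Helper Lemmas

### B.1 Proof of Lemma 4

We first arrange items 3 and 4, and then perturb. Start with $k_j=x_j$. Put
$$p_r=(0,0,-r,-r^2,\dots,-r^2),\qquad0\le r\le M.$$
Let $\omega_0=(-1,-2)$, $\omega_1=(1,0)$ and $\omega_2=(0,1)$. Every vector in the plane is a strictly positive combination of these three.

**The functions $h_{r,i}$.** Fix $r\ge1$ and let $\nu(x)=2rx_3-x_4$. Then $\nu(p_{r'}-p_r)=(r-r')^2$. So for $r'\ne r$, the points $(p_{r'}-p_r)/(r-r')^2$ lie in
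$$A=\{x:x_1=x_2=0,\ \nu(x)=1\}.$$

The $W$ vectors $(\omega_{i\bmod3},1)$ span $\mathbb R^3$. They therefore lift, under the surjection $x\mapsto(x_1,x_2,\nu(x))$, to a basis of $\mathbb R^W$. This basis forms the vertices of a full-dimensional simplex in $\{\nu=1\}$ whose relative interior meets $A$. Dilate the simplex about a point of this intersection until its relative interior contains all the points above.

The new vertices $e_1,\dots,e_W$ are still a basis. The first two coordinates of $e_i$ form a positive multiple of $\omega_{i\bmod3}$. Define $h_{r,i}$ by
$$x=p_r+\sum_ih_{r,i}(x)e_i.$$
The open cone $Q_r=\{x:h_{r,i}(x)>0\text{ for all }i\}$ contains every $p_{r'}$ with $r'\ne r$, and $\Pi_r$ is the identity on it. Also $z_{r,i}=c_{r,i}h_{r,i}$, where $c_{r,i}=(e_i)_1-(e_i)_2\ne0$.

**The open sets.** Fix $S\in\mathcal S$. Choose strictly positive combinations $e^+$ of $\{e_i:i\in S\}$ and $e^-$ of $\{e_i:i\notin S\}$ whose first two coordinates are $(1,1)$ and $(2,2)$, respectively. For small $\varepsilon>0$, put
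$$x=p_r+\varepsilon(e^+-e^-),\qquad x'=\Pi_rx=p_r+\varepsilon e^+.$$
The following strict conditions hold:

- $h_{r,i}(x)$ is positive for $i\in S$ and negative for $i\notin S$;
- $x$ and $x'$ lie in $Q_{r'}$ for all $r'\in[M]\setminus\{r\}$;
- $k_j(x)<0$ for every $j$;
- $k_1(x')$ and $k_2(x')$ are positive, and $k_j(x')<0$ for $j\ge3$.

Near $x$, they imply $G_d=0$ for $d\le r$, and $G_d=\varphi\circ\Pi_r=H_{r,S}$ for $d>r$. Moreover, $H_{r,S}(x)=\varphi(x')=0$.

For $r=0$, the origin lies in every cone $Q_{r'}$. Choose $x$ near the origin with $x_j>0$ for $j\in S$, $x_j<0$ for $j\notin S$, and $\sum_{j\in S}s_jx_j=0$. This is possible because both signs occur in $S$. Near this point, $G_d=H_{0,S}$ for all $d$. For $x_*$, take a rational point near the origin with all coordinates negative.

**Perturbation.** Keep the coefficient of $x_1$ in $k_1$ equal to $1$. Move the other parameters listed in item 2 slightly, to make them algebraically independent. Set $z_{r,W}=\varphi-\sum_{i=0}^{W-1}z_{r,i}$ and $h_{r,i}=z_{r,i}/c_{r,i}$.

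The strict conditions persist on neighborhoods of the chosen points. Each $H_{r,S}$ was nonconstant, so it still has a zero in its neighborhood. Independence of the linear parts persists, and now $z_{r,0}\ne0$, which gives item 1. ∎

### B.2 Proof of Lemma 6

Let $\mathbb H$ be the field generated over $\mathbb Q$ by the heights in $T$. Call $S$ *determined* if $T$ contains at least $W$ sites for $H_{r,S}$. In that case, affine interpolation shows that $H_{r,S}$, normalized to have vertical slope $1$, has coefficients in $\mathbb H$. If $n$ sets are determined, then
$$q\le\frac n{0.99\cdot2^W}+\frac{0.01}{W^2}.\tag{9}$$

Write $H_{r,S}=Z\chi_S$. For $r=0$, the columns of $Z$ are the coefficient vectors of the $s_jk_j$, and $\chi_S=\mathbf 1_S$. For $r\ge1$, they are those of $z_{r,0},\dots,z_{r,W}$, and $\chi_S=(1,\mathbf 1_S)$. In both cases $Z$ is injective.

An affine subspace of dimension $j$ contains at most $2^j$ vertices of the Boolean cube, since it projects injectively onto some $j$ coordinates. So a linear subspace of dimension $j$ contains at most $2^j$ of the $\chi_S$ when $r=0$, and at most $2^{j-1}$ when $r\ge1$.

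**Items 1 and 2.** If $q\ge0.6$, then (9) gives $n>2^{W-1}+2$. The determined vectors $\chi_S$ therefore span, and they cannot be covered by two complementary proper subspaces.

Suppose that $Z'\chi_S$ is a multiple of $Z\chi_S$ for every determined $S$. Then $Z'=ZA$ for a square matrix $A$ having all these $\chi_S$ as eigenvectors. Thus $A$ is diagonalizable. If it had two distinct eigenvalues, one eigenspace and the sum of the others would cover the determined vectors. Hence $A$ is scalar.

The conditions on $Z'$ form a homogeneous linear system over $\mathbb H$, and we have shown that $Z$ spans its real solution space. So the ratios of entries of $Z$ lie in $\mathbb H$.

For $r=0$, one entry is $1$, which proves item 1. For $r\ge1$, the columns sum to $\varphi$, a nonzero vector over $\mathbb F$. All entries therefore lie in the field generated by $\mathbb F$ and $\mathbb H$, giving $\rho\ge W^2$. The reverse inequality holds because the block has $W^2$ parameters over $\mathbb F$.

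**Item 3.** We may assume that $T$ is nonempty. Take a site in $T$, belonging to $H_{r,S}$, and choose $i\in[W]\setminus S$. Use the relation $\sum_{j=0}^Wz_{r,j}=\varphi$ to eliminate $z_{r,i}$ instead of $z_{r,W}$. In these independent parameters, the height of the site depends nontrivially on $z_{r,0}$. Hence $\rho\ge1$, and (9) proves the claim if $n=0$.

Suppose $n\ge1$. Let $j+2$ be the dimension of the span of $\chi_\emptyset$, $\chi_{[W]}$ and the determined vectors. Then $j\ge1$ and $n\le2^{j+1}$.

Choose $j$ determined vectors that are independent together with $\chi_\emptyset$ and $\chi_{[W]}$, and extend these $j+2$ vectors to a rational basis. We have $Z\chi_\emptyset=z_{r,0}$ and $Z\chi_{[W]}=\varphi$. So $z_{r,0}$ and the coefficients of the other $W-1$ images arise from the block's parameters by an invertible affine change over $\mathbb F$. In particular, the $j$ chosen functions $H_{r,S}$ have jointly algebraically independent coefficients over $\mathbb F$. Normalizing each leaves $W$ independent ratios, so $\rho\ge jW$.

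If $j\ge2W/3$, then $0.9\rho/W^2\ge0.6>q$. Otherwise, (9) and $W\ge30$ give
$$q\le\frac{2^{1-W/3}}{0.99}+\frac{0.01}{W^2}\le\frac{0.9}W\le\frac{0.9\rho}{W^2}.\qquad∎$$
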